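\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}
\newcommand{\bk}{{\bf k}}
\newcommand{\bi}{{\bf i}}
\newcommand{\bfm}{{\bf m}}
\newcommand{\pn}[1]{[\![#1]\!]}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}

\title{Polynomial rates in supersmooth functional regression\\ under a prescribed covariance operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which pointwise convergence rate for a supersmooth regression function of a functional covariate is guaranteed by the covariance operator alone. If the eigenvalues are of order $j^{-\alpha}$, the answer for the squared error at almost every site is $n^{-(\alpha-2)_+/(\alpha-1)+o(1)}$. A local polynomial estimator of infinite degree attains this rate for every design, with no density condition and no tuning. The matching lower bound holds for a design whose principal component scores are pairwise independent signs. Independent scores give the faster rate $n^{-(\alpha-1)/\alpha+o(1)}$. In particular, Brownian motion admits the rate $n^{-1/2+o(1)}$, while another process with the same mean and covariance admits no polynomial rate.
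\end{abstract}

\section{Introduction}

Suppose that i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\ldots,n$, are generated by
\begin{equation}\label{eq:model}
Y_i = g(X_i)+\varepsilon_i ,
\end{equation}
where the design $P$, that is, the law of $X_i$, is a Borel probability measure on $H=L_2([0,1])$. Given $X_i$, the error $\varepsilon_i$ has mean zero and variance at most $\sigma^2>0$. The target is the value of $g$ at a site $x\in H$. Fix $\delta\in(0,1)$ and $C_F>0$, and let ${\cal N}$ be the open ball of radius $\delta$ around $x$. The supersmooth class ${\cal G}(x)$ consists of the measurable functions $g$ which have Fr\'echet derivatives of all orders on ${\cal N}$ and satisfy
\begin{equation}\label{eq:class}
\sup_{k\ge 0}\,\sup_{y\in{\cal N}}\|g^{(k)}(y;\cdot)\|\le C_F .
\end{equation}
The norm of a multilinear form is its supremum over unit vectors. We write
\[
R_n(P,x):=\inf_{\tilde g}\sup_{g\in{\cal G}(x)}E|\tilde g-g(x)|^2
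\]
for the minimax risk when the errors are $N(0,\sigma^2)$ and independent of the covariates. Normality is used only for lower bounds.

For linear $g$, this is the prediction problem of \cite{CH06}, where polynomial rates are governed by the covariance operator of $X_1$, the site and the smoothness of the slope. For nonlinear $g$ of finite smoothness, the rates are slower than every power of $n$, see \cite{M12}. Jirak, Kneip, Meister and Pahl \cite{JKMP25} discovered that local polynomial estimators recover polynomial rates under (\ref{eq:class}). They impose two conditions on the design. The local second moments of the scores have to decay like $\exp(-cj^\gamma)$ with a large $\gamma$, and the radial part of the projected covariate has to possess a suitably bounded conditional density, see (4.2) and (3.4) in their paper. In operator learning, \cite{HWZ26} complement the upper bounds of \cite{RWZ24} and find the minimax exponent of the integrated risk over holomorphic classes. They also give bounds in the supremum norm. Their covariates have independent uniform scores, and their lower bounds already hold for affine functions.

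This leaves open how much is decided by the covariance operator, and how much by the density or independence assumptions. To separate the two, consider the centered designs
\begin{equation}\label{eq:KL}
X_1=\sum_{j\ge1}\lambda_j^{1/2}\eta_j\varphi_j,\qquad \lambda_j\asymp j^{-\alpha},\quad \alpha>1,
\end{equation}
with an orthonormal basis $\{\varphi_j\}_j$ and uncorrelated scores $\eta_j$ of mean zero and variance one. We fix $(\lambda_j,\varphi_j)_j$ and let the joint law of the scores vary. Our results give $R_n(P,x)=n^{-\kappa+o(1)}$ at $P$-almost every site, with
\[
\kappa=\frac{(\alpha-2)_+}{\alpha-1}\ \ \mbox{for the least favourable scores},\qquad
\kappa=\frac{\alpha-1}{\alpha}\ \ \mbox{for independent scores},
\]
the latter under moment bounds. Hence the covariance operator guarantees a polynomial rate if and only if $\alpha>2$. Above this threshold no density condition and no exponential decay are needed. At and below it, even bounded and pairwise independent scores can rule out all polynomial rates, at every point of the support.

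The main work lies in the lower bound, which cannot be obtained from linear functions. With independent scores, an estimator with variance $d/n$ has squared bias about $d^{1-\alpha}$. For general scores we obtain only $d^{2-\alpha}$. A loss of $\sqrt d$ in the error is familiar from the recovery of abstract function classes in the uniform norm, see \cite{KPUU24}. We show that the concrete class (\ref{eq:class}) incurs all of it. The proof builds a hierarchy of algebraic identities among the scores which leaves their second moments untouched. We are not aware of an earlier result of this kind.

Section \ref{Meth} defines the estimator and Section \ref{Upper} bounds its risk for arbitrary designs. Section \ref{Lower} constructs the least favourable design, and Section \ref{Indep} treats independent scores. All proofs are collected in Section \ref{Proofs}.

\section{Methodology}\label{Meth}

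The estimator of \cite{JKMP25} fits a polynomial of degree less than $K$ in the first $J$ scores by ridge regression on ${\cal N}$. Their bound on the penalty of the true Taylor coefficients (Lemma 3.3 there) grows with $J$. We put summable weights into the penalty, after which both truncations can be dropped.

Let $\{\varphi_j\}_j$ be an orthonormal basis and write $u_j:=\langle u,\varphi_j\rangle$ for $u\in H$. Define
\[
\omega_j:=\frac1{(j+1)\log^2(j+1)},\qquad \Omega:=\sum_{j\ge1}\omega_j<\infty,\qquad
\langle u,u'\rangle_\omega:=\sum_{j\ge1}\frac{u_ju'_j}{\omega_j},
\]
with associated norm $\|\cdot\|_\omega$. Let ${\cal K}$ be the set of finitely supported sequences $\bk=(k_j)_j$ in $\mathbb N_0$, and put $|\bk|=\sum_jk_j$, $\bk!=\prod_jk_j!$ and $u^\bk=\prod_ju_j^{k_j}$. For elements of finite $\omega$-norm we have
\begin{equation}\label{eq:Phi}
\Phi(u):=\big(u^\bk/\sqrt{\bk!\,\omega^\bk}\big)_{\bk\in{\cal K}}\in\ell_2({\cal K}),\qquad
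\langle\Phi(u),\Phi(u')\rangle=\exp\langle u,u'\rangle_\omega .
\end{equation}
We retain the observations in ${\cal I}:=\{i\le n: X_i\in{\cal N},\ \|X_i-x\|_\omega<\infty\}$ and minimize
\[
(a_\bk)_\bk\mapsto\sum_{i\in{\cal I}}\Big|Y_i-\sum_{\bk\in{\cal K}}a_\bk(X_i-x)^\bk\Big|^2+\sum_{\bk\in{\cal K}}\bk!\,\omega^\bk a_\bk^2 .
\]
The estimator is the constant coefficient of the minimizer. The dual form of ridge regression and (\ref{eq:Phi}) give
\begin{equation}\label{eq:hatg}
\hat g(x)={\bf 1}^\dagger(\Id+{\cal W})^{-1}(Y_i)_{i\in{\cal I}},\qquad
{\cal W}:=\big(\exp\langle X_i-x,X_{i'}-x\rangle_\omega\big)_{i,i'\in{\cal I}},
\end{equation}
where ${\bf 1}$ is the vector of ones and $\hat g(x)=0$ if ${\cal I}=\emptyset$. Thus one solves a linear system of size at most $n$. No knowledge of $\alpha$, $\sigma$ or $C_F$ is required.

The weight vector $(\Id+{\cal W})^{-1}{\bf 1}$ attains the minimum in
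\begin{equation}\label{eq:vn}
v_n(x):=\min_{w\in\mathbb R^{\cal I}}\Big\{|w|^2+\Big\|\Phi(0)-\sum_{i\in{\cal I}}w_i\Phi(X_i-x)\Big\|^2\Big\},
\end{equation}
where $|\cdot|$ is the Euclidean norm. This quantity controls bias and variance together.

\begin{lem}\label{L:risk}
Let the basis be deterministic or a measurable function of $x,X_1,\ldots,X_n$. Then
\[
\sup_{g\in{\cal G}(x)}E\big(|\hat g(x)-g(x)|^2\mid X_1,\ldots,X_n\big)\le\max\{\sigma^2,C_F^2e^\Omega\}\cdot v_n(x).
\]
\end{lem}

\section{Upper Bound for General Designs}\label{Upper}

In place of a density condition at a fixed site, we use that a site $X_0$ drawn independently from $P$ is exchangeable with the covariates. The first lemma is a standard leave-one-out bound, cf.\ \cite{MR22}.

\begin{lem}\label{L:loo}
Let $\phi_0,\ldots,\phi_n$ be exchangeable random elements of a separable Hilbert space with $\|\phi_0\|^2\le b$, and let $\Pi$ be a deterministic orthogonal projection of rank $d$. Then
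\[
E\min_{w\in\mathbb R^n}\Big\{|w|^2+\Big\|\phi_0-\sum_{i=1}^nw_i\phi_i\Big\|^2\Big\}\le(1+b)\Big(\frac d{n+1}+E\|\phi_0-\Pi\phi_0\|^2\Big).
\]
\end{lem}

The vectors in (\ref{eq:vn}) are not exchangeable, since they are centered at the site. The next lemma deals with this. For $q>0$ put $\|u\|_{\omega,q}^2:=\sum_j(j+1)^qu_j^2/\omega_j$.

\begin{lem}\label{L:vn}
Let the basis be deterministic or a symmetric measurable function of $X_0,\ldots,X_n$. Let $q,r>0$ and $y\in H$, and put $B:=\{u:\|u-y\|<\delta/2,\ \|u\|_{\omega,q}\le r\}$. For every $\kappa<q/(1+q)$,
\[
E\,1_B(X_0)\,v_n(X_0)\le Cn^{-\kappa},
\]
where $C$ depends only on $q$, $r$ and $\kappa$.
\end{lem}

Combining the Lemmata \ref{L:risk} and \ref{L:vn} gives the upper bound.

\begin{theo}\label{T:upper}
Let $\alpha>2$.

(a) Let the basis be deterministic and assume that
\begin{equation}\label{eq:smooth}
\sum_{j\ge1}j^b\langle X_1,\varphi_j\rangle^2<\infty\quad\mbox{almost surely, for every }b<\alpha-1 .
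\end{equation}
Then, for $P$-almost every $x$ and every $\kappa<(\alpha-2)/(\alpha-1)$, the estimator (\ref{eq:hatg}) satisfies
\[
\sup_{g\in{\cal G}(x)}E|\hat g(x)-g(x)|^2={\cal O}(n^{-\kappa}).
\]

(b) Assume that $E\|X_1\|^2<\infty$ and that the covariance eigenvalues are ${\cal O}(j^{-\alpha})$. Use an eigenbasis of $\hat\Gamma:=(n+1)^{-1}\sum_{i=0}^nX_i\otimes X_i$, ordered by decreasing eigenvalues and selected as a measurable function of $\hat\Gamma$. Then, for the same values of $\kappa$,
\[
\sup_{g\in{\cal G}(X_0)}E\big(|\hat g(X_0)-g(X_0)|^2\mid X_0,\ldots,X_n\big)={\cal O}_P(n^{-\kappa}).
\]
\end{theo}

Taking expectations shows that every design (\ref{eq:KL}) satisfies (\ref{eq:smooth}). Part (b) shows that the basis need not be known. If the $\lambda_j$ decay faster than every power, for instance like $\exp(-cj^\gamma)$ with any $\gamma>0$, then every $\kappa<1$ is attained.

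Theorem \ref{T:upper} concerns almost every site, whereas \cite{JKMP25} treat an individual site under a condition on it. For Gaussian designs they verify this condition when the standardized scores of the site are bounded, which is a null set of sites. Without any such condition, some sites have to be excluded. To see this we use the two-point bound (\cite{T09}, Chapter 2):
\begin{equation}\label{eq:twopoint}
g\in{\cal G}(x),\quad n\,Eg(X_1)^2\le\sigma^2\qquad\Longrightarrow\qquad R_n(P,x)\ge g(x)^2/16 .
\end{equation}
Indeed, the laws of the data under $g$ and under $0$ then have Kullback--Leibler divergence at most $1/2$, hence total variation distance at most $1/2$.

\begin{ex}{\bf (An exceptional site)}
Let $X_1=\varphi_1/T$, where $T$ takes every value in $\mathbb N$ with positive probability. Then (\ref{eq:smooth}) holds and $0\in\supp P$. The function $u\mapsto h_K\prod_{k\le K}(1-ku_1)$ lies in ${\cal G}(0)$ for some $h_K\in(0,\sigma]$ which does not depend on the law of $T$. By (\ref{eq:twopoint}), $R_n(P,0)\ge h_K^2/16$ as long as $n\,P[T>K]\le1$. So the risk at $0$ can decay arbitrarily slowly.
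\end{ex}

\section{Least Favourable Designs}\label{Lower}

One sequence of scores is least favourable for all $\alpha$ simultaneously. By a sign we mean a random variable which is uniform on $\{-1,1\}$.

\begin{theo}\label{T:lower}
There is a sequence $(\eta_j)_j$ of pairwise independent signs such that, for every $\alpha>1$, every sequence $\lambda_j\asymp j^{-\alpha}$ and every orthonormal basis, the design (\ref{eq:KL}) satisfies
\[
\inf_{x\in\supp P}R_n(P,x)\ge n^{-(\alpha-2)_+/(\alpha-1)-o(1)} .
\]
If $\alpha<2$, there is $\rho<1$ such that the left side is at least $\exp\{-(\log n)^\rho\}$ for all large $n$.
\end{theo}

Together with Theorem \ref{T:upper}(a), and the trivial bound $R_n\le C_F^2$ when $\alpha\le2$, this answers our question.

\begin{cor}\label{C:main}
Fix $(\lambda_j,\varphi_j)_j$ as in (\ref{eq:KL}) and let $P$ range over all centered designs with these principal components. Then
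\[
\min_P\ \operatorname*{ess\,inf}_{x\sim P}\ \liminf_{n\to\infty}\frac{\log(1/R_n(P,x))}{\log n}=\frac{(\alpha-2)_+}{\alpha-1}.
\]
\end{cor}

The slow rate is caused by nonlinearity. For the design of Theorem \ref{T:lower}, apply Lemma \ref{L:loo} with $\phi_i=X_i$ and $d=\lceil n^{1/\alpha}\rceil$. It shows that the pointwise minimax risk over linear functionals of norm at most one has $P$-average ${\cal O}(n^{-(\alpha-1)/\alpha})$.

We now describe the construction. By (\ref{eq:twopoint}) we need a polynomial with small derivatives which equals $1$ at $x$ and is small in $L_2(P)$. A product of averages of scores has the last two properties, but its derivatives are large. We therefore choose a design on whose support this product coincides with a different polynomial. The device is to include a sparse selection of the monomials of the product among the scores themselves. The selection comes from a spectral norm bound for random hypergraphs, of the kind studied in \cite{FW95}.

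\begin{lem}\label{L:tensor}
For each integer $l\ge3$ there is $C_l<\infty$ with the following property. For every set $I$ of cardinality $N\in\mathbb N$ there is $I'\subset I^l$ of cardinality $N^{l-1}$ such that, for all $a_1,\ldots,a_l\in\mathbb R^I$,
\[
\Big|\frac1{N^l}\sum_{(i_1,\ldots,i_l)\in I^l}\prod_{r=1}^la_r(i_r)-\frac1{N^{l-1}}\sum_{(i_1,\ldots,i_l)\in I'}\prod_{r=1}^la_r(i_r)\Big|\le C_lN^{3/2-l}\prod_{r=1}^l|a_r| .
\]
\end{lem}

For each pair of integers $l\ge3$ and $K\ge1$ we define finitely many scores, suppressing $(l,K)$ in the notation. Put $J:=2^{K^2}$ and $I_0:=\{1,\ldots,J\}$, and let $I_{m+1}:=I_m'\subset I_m^l$ be given by Lemma \ref{L:tensor}. Then
\[
I_m\subset\{1,\ldots,J\}^{l^m},\qquad N_m:=|I_m|=J^{(l-1)^m}.
\]
Let $\zeta_{\nu,i}$, $\nu\le K$, $i\le J$, be independent signs, which are also independent across the pairs $(l,K)$. A \emph{node of level $m\ge0$} is any subset $U=\{\nu_1<\cdots<\nu_{l^m}\}$ of $\{1,\ldots,K\}$ with $l^m$ elements. Its \emph{block} consists of the $N_m$ variables
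\[
\chi_{U,\bi}:=\prod_{r=1}^{l^m}\zeta_{\nu_r,i_r},\qquad\bi=(i_1,\ldots,i_{l^m})\in I_m .
\]
Different tuples $(l,K,U,\bi)$ give products over different non-empty sets of independent signs. So the $\chi_{U,\bi}$ are uncorrelated signs, and hence pairwise independent. A node $U$ of level $m+1$ splits into $l$ consecutive parts $U_1,\ldots,U_l$ of level $m$, and
\begin{equation}\label{eq:relation}
\chi_{U,(\bi_1,\ldots,\bi_l)}=\chi_{U_1,\bi_1}\cdots\chi_{U_l,\bi_l}\qquad\mbox{for }(\bi_1,\ldots,\bi_l)\in I_{m+1}.
\end{equation}
It remains to enumerate these variables. For fixed $l$, list the blocks of all $(K,U)$ in order of non-decreasing cardinality. Call the $t$th variable of the resulting list $\eta_j$, where $j=2^{l-3}(2t-1)$. As $l$ varies, each $j\in\mathbb N$ is used exactly once. This is the sequence of Theorem \ref{T:lower}.

For a polynomial $p(y)=\sum_kT_k(y,\ldots,y)$ on $H$ with bounded symmetric $k$-linear forms $T_k$, put $\pn{p}:=\sum_k\|T_k\|$. Symmetrization does not increase the norm of a multilinear form, so that $\pn{pp'}\le\pn{p}\,\pn{p'}$. The key step is the following.

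\begin{lem}\label{L:peak}
Let $P$ be the design (\ref{eq:KL}) with the above scores. Fix $l\ge3$ and put
\[
\theta:=\Big(\frac{\alpha-2}2+\frac3{2l}\Big)_+,\qquad\beta:=\frac{\log(l-1)}{\log l}<1 .
\]
For every $K\ge1$ and $x\in\supp P$ there is a polynomial $p$ of degree at most $K$, depending only on the coordinates assigned to $(l,K)$, such that
\[
p(x)=1,\qquad Ep(X_1)^2=2^{-K^3},\qquad\pn{p}\le2^{\theta K^3+CK^{2+\beta}} .
\]
The constant $C$ does not depend on $K$ or $x$.
\end{lem}

Neither smoothness of the finite-dimensional distributions nor the moment equivalence conditions which are common in functional data analysis improve the worst case.

\begin{prop}\label{P:variants}
Fix $(\lambda_j,\varphi_j)_j$ as in (\ref{eq:KL}).

(a) There are pairwise independent scores such that $\supp P=H$, every finite subfamily of the scores has a positive real-analytic Lebesgue density, and the lower bounds of Theorem \ref{T:lower} hold for $R_n(P,x)$ at $P$-almost every $x$.

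(b) For every $\kappa>(\alpha-2)_+/(\alpha-1)$ there are pairwise independent signs as scores such that $\inf_{x\in\supp P}R_n(P,x)\ge n^{-\kappa}$ for all large $n$, and such that, with finite constants $c_r$,
\[
E|\langle X_1,u\rangle|^r\le c_r\big(E\langle X_1,u\rangle^2\big)^{r/2}\qquad\mbox{for all }u\in H,\ r\ge2 .
\]
\end{prop}

\section{Convergence Rates for Independent Scores}\label{Indep}

Under full independence, linear functions already determine the exponent, and there is no threshold in $\alpha$.

\begin{theo}\label{T:indep}
Let the scores in (\ref{eq:KL}) be independent, with $\sup_jE|\eta_j|^r<\infty$ for every $r\ge1$. Then, for every $\alpha>1$ and $P$-almost every $x$,
\[
R_n(P,x)=n^{-(\alpha-1)/\alpha+o(1)} .
\]
\end{theo}

The upper bound is proved with a projection estimator which uses $P$. We do not claim it for the estimator (\ref{eq:hatg}).

\begin{ex}{\bf (Brownian covariance)}
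Let $\lambda_j=\pi^{-2}(j-1/2)^{-2}$ and $\varphi_j(t)=\sqrt2\sin((j-1/2)\pi t)$. Independent Gaussian scores give Brownian motion, and $R_n(P,x)=n^{-1/2+o(1)}$ at almost every path $x$. The scores of Theorem \ref{T:lower} give a centered process with the same covariance $\min\{s,t\}$, and $R_n(P,x)=n^{-o(1)}$ at every point of its support. For $\alpha=4$ the two exponents are $3/4$ and $2/3$.
\end{ex}

Our results identify exponents only. The factors $n^{o(1)}$, and in particular the exact worst-case order for $\alpha\le2$, are not determined here.

\section{Proofs}\label{Proofs}

\begin{proof}[Proof of Lemma \ref{L:risk}]
Condition on the covariates, so that the basis is fixed. Let $G_\bk$ be $1/\bk!$ times the value of $g^{(|\bk|)}(x;\cdot)$ at the tuple containing each $\varphi_j$ exactly $k_j$ times. Then $|G_\bk|\le C_F/\bk!$, and ${\bf G}:=(\sqrt{\bk!\,\omega^\bk}\,G_\bk)_\bk$ satisfies
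\[
\|{\bf G}\|^2\le C_F^2\sum_\bk\omega^\bk/\bk!=C_F^2e^\Omega .
\]
By (\ref{eq:class}) the Taylor remainders of $g$ tend to zero on ${\cal N}$. Hence $g(x+z)=\langle{\bf G},\Phi(z)\rangle$ if $\|z\|<\delta$ and $z$ has finitely many non-zero coordinates. This extends to all $z$ with $\|z\|<\delta$ and $\|z\|_\omega<\infty$. Indeed, $g$ is continuous, and the images under $\Phi$ of the truncations of $z$ are coordinate projections of $\Phi(z)$ which converge to it. With the minimizer $w$ of (\ref{eq:vn}), the squared conditional bias is therefore at most $C_F^2e^\Omega\|\Phi(0)-\sum_iw_i\Phi(X_i-x)\|^2$. The conditional variance is at most $\sigma^2|w|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:loo}]
Put $M:=\sum_{i=1}^n\phi_i\otimes\phi_i$ and $M_0:=M+\phi_0\otimes\phi_0$. The minimum equals $v:=\langle\phi_0,(\Id+M)^{-1}\phi_0\rangle\le b$. The Sherman--Morrison formula and exchangeability give
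\[
\frac{Ev}{1+b}\le E\frac v{1+v}=E\langle\phi_0,(\Id+M_0)^{-1}\phi_0\rangle=\frac1{n+1}E\operatorname{tr}\{M_0(\Id+M_0)^{-1}\}.
\]
The operator in braces is dominated both by $\Id$ and by $M_0$. Using the first bound on the range of $\Pi$ and the second on its orthogonal complement, its trace is at most $d+\sum_{i=0}^n\|\phi_i-\Pi\phi_i\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:vn}]
Put $\phi_i:=\Phi(\sqrt2X_i)$ if $X_i\in B$ and $\phi_i:=0$ otherwise. These vectors are exchangeable, with $\|\phi_i\|^2\le e^{2r^2}$. Suppose that $X_0\in B$. Then every $i\ge1$ with $X_i\in B$ belongs to ${\cal I}$. For $i,i'\ge0$ with $X_i,X_{i'}\in B$,
\[
\langle X_i-X_0,X_{i'}-X_0\rangle_\omega+\langle X_i+X_0,X_{i'}+X_0\rangle_\omega=2\langle X_i,X_{i'}\rangle_\omega+2\|X_0\|_\omega^2 .
\]
The two terms on the left form positive semi-definite matrices $S$ and $S'$. By the Schur product theorem, the matrix with entries $e^{S_{ii'}}(e^{S'_{ii'}}-1)$ is positive semi-definite as well. In view of (\ref{eq:Phi}), this gives
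\[
\Big\|\Phi(0)-\sum_{i\ge1:X_i\in B}w_i\Phi(X_i-X_0)\Big\|^2\le e^{2r^2}\Big\|\phi_0-\sum_{i=1}^nw_i\phi_i\Big\|^2\qquad\mbox{for all }w\in\mathbb R^n .
\]
Hence $1_B(X_0)v_n(X_0)$ is at most $e^{2r^2}$ times the minimum in Lemma \ref{L:loo}.

For $D\ge1$ let $\Pi$ project onto the coordinates $\bk$ with $\pi(\bk):=\prod_j(j+1)^{k_j}\le D$. For every $\tau>0$ its rank is at most
\[
D^{1+\tau}\sum_\bk\pi(\bk)^{-1-\tau}=D^{1+\tau}\prod_j\big(1-(j+1)^{-1-\tau}\big)^{-1},
\]
and the product converges. Moreover, on $\{X_0\in B\}$,
\[
\|\phi_0-\Pi\phi_0\|^2\le D^{-q}\sum_\bk\pi(\bk)^q\,\frac{2^{|\bk|}X_0^{2\bk}}{\bk!\,\omega^\bk}=D^{-q}\exp\big(2\|X_0\|_{\omega,q}^2\big)\le D^{-q}e^{2r^2}.
\]
Apply Lemma \ref{L:loo} with $D=n^{1/(1+q+\tau)}$ and $\tau$ so small that $q/(1+q+\tau)\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Choose $q\in(0,\alpha-2)$ and $\kappa'$ with $\kappa<\kappa'<q/(1+q)$.

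(a) By (\ref{eq:smooth}), $\|X_0\|_{\omega,q}<\infty$ almost surely. As $H$ is separable, countably many sets $B$ as in Lemma \ref{L:vn} cover $P$-almost all sites. For each of them, that lemma with exponent $\kappa'$ gives
\[
\int_B\sum_{m\ge0}2^{m\kappa}\,Ev_{2^m}(x)\,dP(x)<\infty .
\]
Thus $Ev_{2^m}(x)={\cal O}(2^{-m\kappa})$ for almost every $x$. By (\ref{eq:vn}), $v_n(x)$ is non-increasing in $n$, so that $Ev_n(x)={\cal O}(n^{-\kappa})$. Apply Lemma \ref{L:risk} and let $\kappa$ run through a sequence increasing to $(\alpha-2)/(\alpha-1)$.

(b) The operator $E\hat\Gamma$ is a rank-one perturbation of the covariance operator, so its eigenvalues $\mu_j$ are ${\cal O}(j^{-\alpha})$. Let $(\hat\mu_j,\hat\varphi_j)_j$ be the eigensystem of $\hat\Gamma$. Exchangeability and Ky Fan's maximum principle yield, for all $J\ge0$,
\[
E\sum_{j>J}\langle X_0,\hat\varphi_j\rangle^2=E\sum_{j>J}\hat\mu_j\le\sum_{j>J}\mu_j\le C(J+1)^{1-\alpha}.
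\]
Summation over dyadic ranges of $j$ shows that $\sup_nE\|X_0\|_{\omega,q}^2<\infty$, the norm being taken in the empirical basis. Given $\tau>0$, we can therefore choose $r$ and finitely many centers $y$, not depending on $n$, such that $X_0$ lies in one of the corresponding sets $B$ with probability at least $1-\tau$. Lemma \ref{L:vn} and Markov's inequality give $v_n(X_0)={\cal O}_P(n^{-\kappa})$, and Lemma \ref{L:risk} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:tensor}]
Let $I'$ be the graph of a uniformly distributed random map $f:I^{l-1}\to I$. The difference in the lemma, multiplied by $N^{l-1}$, is the multilinear form
\[
T(a_1,\ldots,a_l)=\sum_{\bi\in I^{l-1}}\Big(\prod_{r<l}a_r(i_r)\Big)\Big(\frac1N\sum_{i\in I}a_l(i)-a_l(f(\bi))\Big).
\]
For fixed unit vectors the summands are independent and centered, and the squared lengths of their ranges add up to at most $4$. Hoeffding's inequality gives $P[|T(a_1,\ldots,a_l)|>t]\le2e^{-t^2/2}$. The unit sphere of $\mathbb R^I$ has a $1/(2l)$-net with at most $(1+4l)^N$ points, and by multilinearity $\|T\|$ is at most twice the maximum of $|T|$ over $l$-tuples from this net. For $t^2=4lN\log(1+4l)$ we obtain $P[\|T\|>2t]\le2(1+4l)^{-lN}<1$. So some realization of $f$ has the required property.
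\end{proof}

\begin{proof}[Proof of Lemma \ref{L:peak}]
The constant $C$ may change from line to line. It depends only on $l$, $\alpha$ and $(\lambda_j)_j$. Put $s:=(\alpha-1)/2$.

\emph{Step 1: the site.} The covariate is a continuous function of the family $\zeta$ of all independent signs, which ranges over a compact space. Hence $x$ is its value at some configuration $\zeta^0$, with scores $\eta_j^0$. Replace $\zeta$ by the componentwise product $\zeta\zeta^0$, which has the same law, and replace $\varphi_j$ by $\eta_j^0\varphi_j$. This leaves the covariate unchanged. So we may assume that all scores of $x$ equal $1$.

\emph{Step 2: the position of a block.} Let $U$ be a node of level $m$ for $(l,K)$. A block for $(l,K')$ has at least $2^{K'^2}$ elements. If it has at most $N_m$ elements, then $K'^2\le K^2(l-1)^m$, and so $K'\le K|U|$. There are at most $\sum_{K'\le K|U|}2^{K'}\le2^{K|U|+1}$ such blocks. Thus every index $j$ assigned to the block of $U$ satisfies
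\begin{equation}\label{eq:position}
j\le2^{l+K|U|}N_m,\qquad\mbox{and hence}\qquad\lambda_j^{-1/2}\le2^{CK|U|}N_m^{\alpha/2}.
\end{equation}

\emph{Step 3: a basic identity.} For $y\in H$ put $y_{U,\bi}:=\lambda_j^{-1/2}\langle y,\varphi_j\rangle$, where $j$ is the index assigned to $\chi_{U,\bi}$. For $U$ of level $m$ define the linear form
\[
A_U(y):=\frac1{N_m}\sum_{\bi\in I_m}y_{U,\bi}.
\]
For $U$ of level $m+1$, with consecutive parts $U_1,\ldots,U_l$, define the homogeneous polynomial of degree $l$
\[
D_U(y):=\prod_{r=1}^lA_{U_r}(y)-\frac1{N_{m+1}}\sum_{(\bi_1,\ldots,\bi_l)\in I_{m+1}}\prod_{r=1}^ly_{U_r,\bi_r}.
\]
By (\ref{eq:relation}),
\begin{equation}\label{eq:merge}
A_{U_1}\cdots A_{U_l}=A_U+D_U\qquad\mbox{on }\supp P .
\end{equation}
For $U$ of level $m$, the Cauchy--Schwarz inequality and (\ref{eq:position}) give
\begin{equation}\label{eq:normA}
\pn{A_U}\le2^{CK|U|}N_m^s .
\end{equation}
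For $U$ of level $m+1$, Lemma \ref{L:tensor} and (\ref{eq:position}) give
\[
\pn{D_U}\le C_lN_m^{3/2-l}\big(2^{CKl^m}N_m^{\alpha/2}\big)^l\le2^{CK|U|}N_m^{l\theta}\le2^{CK|U|}J^{\theta|U|}.
\]
So, with $b:=2^{CK}J^\theta$ for a suitable $C$,
\begin{equation}\label{eq:norms}
\pn{A_U}\le b^{|U|}N_m^s\quad\mbox{at level }m,\qquad\pn{D_U}\le b^{|U|}\quad\mbox{at every positive level}.
\end{equation}

\emph{Step 4: iteration.} Let $L:=\lfloor\log_lK\rfloor$. Call $(U_1,\ldots,U_t)$, $t\ge0$, a \emph{chain of level $m$} if its members are nodes of level $m$ and $\max U_r<\min U_{r+1}$ for all $r<t$. We claim that, for every chain of level $m\le L+1$, the product $A_{U_1}\cdots A_{U_t}$ agrees on $\supp P$ with a polynomial of degree at most $t$ whose norm is at most
\begin{equation}\label{eq:claim}
2^t\,b^{tl^m}\,Q_m,\qquad Q_m:=\prod_{m'=m}^LN_{m'}^{s(l-1)} .
\end{equation}
We use downward induction on $m$. At level $L+1$ there is only the empty chain, whose product is $1$. Let $m\le L$ and write $t=t'l+t''$ with $0\le t''<l$. Merge the first $t'l$ nodes, in consecutive groups of $l$, into nodes $V_1,\ldots,V_{t'}$ of level $m+1$. By (\ref{eq:merge}), on $\supp P$,
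\[
\prod_{r=1}^tA_{U_r}=\Big(\prod_{r>t'l}A_{U_r}\Big)\sum_{S\subset\{1,\ldots,t'\}}\ \prod_{r\notin S}D_{V_r}\prod_{r\in S}A_{V_r}.
\]
Each family $(V_r)_{r\in S}$ is a chain of level $m+1$, so we may replace its product by the polynomial given by the induction hypothesis. The resulting terms have degree at most $t''+l(t'-|S|)+|S|\le t$. By (\ref{eq:norms}), the norm of their sum is at most
\[
b^{t''l^m}N_m^{s(l-1)}\cdot b^{t'l^{m+1}}Q_{m+1}\sum_S2^{|S|}=3^{t'}b^{tl^m}Q_m .
\]
Since $3^{t'}\le2^t$, the claim follows.

\emph{Step 5: conclusion.} Let $p$ be the polynomial obtained for the chain $(\{1\},\ldots,\{K\})$. Then $p(x)=1$ and
\[
p(X_1)=\prod_{\nu=1}^K\Big(\frac1J\sum_{i=1}^J\zeta_{\nu,i}\Big),
\]
so that $Ep(X_1)^2=J^{-K}=2^{-K^3}$. Finally, $(l-1)^L\le K^\beta$, and (\ref{eq:claim}) gives
\[
\log_2\pn{p}\le K+CK^2+\theta K^3+sK^2\sum_{m=0}^L(l-1)^{m+1}\le\theta K^3+CK^{2+\beta}.\qedhere
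\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Fix $l\ge3$ and $x\in\supp P$. For $n\ge2$ let $K$ be the least integer with $(1+2\theta)K^3\ge\log_2n$, and take $p$ from Lemma \ref{L:peak}. All $y\in{\cal N}$ satisfy $\|y\|\le r_0:=1+(\sum_j\lambda_j)^{1/2}$, so that $\|p^{(k)}(y;\cdot)\|\le K!\,r_0^K\pn{p}$ for every $k\ge0$. Hence $g:=hp$ belongs to ${\cal G}(x)$ for
\[
h:=\min\{C_F,\sigma\}\cdot2^{-\theta K^3-C'K^{2+\beta}}
\]
with a sufficiently large constant $C'$. Also $nEg(X_1)^2\le\sigma^2n\,2^{-(1+2\theta)K^3}\le\sigma^2$. Since $K^3=(\log_2n)/(1+2\theta)+{\cal O}(K^2)$, the bound (\ref{eq:twopoint}) yields
\begin{equation}\label{eq:explicit}
R_n(P,x)\ge\frac{h^2}{16}\ge n^{-2\theta/(1+2\theta)}\exp\big\{-C''(\log n)^{(2+\beta)/3}\big\},
\end{equation}
where $C''$ does not depend on $n$ or $x$. The design does not depend on $l$, and $2\theta/(1+2\theta)$ tends to $(\alpha-2)_+/(\alpha-1)$ as $l\to\infty$. This proves the first assertion. If $\alpha<2$, choose $l\ge3/(2-\alpha)$. Then $\theta=0$, and any $\rho\in((2+\beta)/3,1)$ will do.
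\end{proof}

\begin{proof}[Proof of Proposition \ref{P:variants}]
(a) Let $X$ be the covariate of Theorem \ref{T:lower}, with scores $\eta_j$. Let $\tilde X$ have the scores
\[
\tilde\eta_j:=(1-e^{-2j})^{1/2}\eta_j+e^{-j}\gamma_j,
\]
where the $\gamma_j$ are i.i.d.\ standard normal and independent of $X$. These scores are standardized and pairwise independent. Their finite-dimensional laws are finite Gaussian mixtures. The law of $\tilde X$ has full support, being a convolution with a non-degenerate Gaussian measure.

Fix $l$ and let $K\ge2$. A block for $(l,K-1)$ with $J':=2^{(K-1)^2}$ elements precedes all blocks for $(l,K)$ in the list. So the polynomial $p$ of Lemma \ref{L:peak} depends only on coordinates $j>J'$. Writing $z'$ for the projection of $z$ onto these coordinates, we have, for $\|y\|\le r_0$,
\begin{equation}\label{eq:lip}
|p(y+z)-p(y)|\le K\pn{p}\,(r_0+\|z'\|)^{K-1}\|z'\| .
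\end{equation}
Put $Z:=\tilde X-X$. Since $|\tilde\eta_j-\eta_j|\le e^{-j}(1+|\gamma_j|)$, Minkowski's inequality gives $(E\|Z'\|^{2K})^{1/(2K)}\le C\sqrt Ke^{-J'}$. By (\ref{eq:lip}) and H\"older's inequality, $E|p(\tilde X)-p(X)|^2\le2^{CK^3}e^{-2J'}$. Thus $Ep(\tilde X)^2\le4\cdot2^{-K^3}$ for large $K$.

Almost every realization of $\tilde X$ has the form $x+z$, where $x$ lies in the support of the law of $X$ and $z_j={\cal O}(je^{-j})$. For the polynomials constructed at $x$, (\ref{eq:lip}) shows that $p(x+z)\to1$ as $K\to\infty$. The proof of Theorem \ref{T:lower} now applies at the site $x+z$, with $r_0+\|z\|$ in place of $r_0$ and $h/2$ in place of $h$. It gives (\ref{eq:explicit}) for all large $n$.

(b) Modify the construction by using one value of $l$ and only nodes of level at most $L_0$, and give the $t$th variable of the list the index $j=t$. Then (\ref{eq:position}) remains true. In the proof of Lemma \ref{L:peak}, for $K\ge l^{L_0}$, replace $\theta$ by
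\[
\theta':=\max\{\theta,\ s(1-1/l)^{L_0}\}
\]
and put $L:=L_0-1$. By (\ref{eq:normA}), $\pn{A_U}\le b^{|U|}$ at level $L_0$. Hence (\ref{eq:claim}) holds at level $L+1$ for the product itself, and the induction proceeds unchanged. We obtain (\ref{eq:explicit}) with $\theta'$, for large $n$. For large $l$ and then large $L_0$ we have $2\theta'/(1+2\theta')<\kappa$. Finally, every $\langle X_1,u\rangle$ is a uniform limit of polynomials of degree at most $l^{L_0}$ in independent signs. By Bonami's inequality (\cite{OD14}, Chapter 9), the $L_r$-norm of such a polynomial is at most $(r-1)^{l^{L_0}/2}$ times its $L_2$-norm, for $r\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:indep}]
For $m\ge1$ let ${\cal J}_m:=\{j:2^{m-1}\le j<2^m\}$. Write $m(j)=m$ for $j\in{\cal J}_m$, and $u_{(m)}:=\sum_{j\in{\cal J}_m}u_j\varphi_j$.

\emph{Lower bound.} By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $\sum_{j\in{\cal J}_m}\eta_j^2\ge2^{m-2}$ for all large $m$. So almost every $x$ satisfies $\|x_{(m)}\|^2\ge c\,2^{m(1-\alpha)}$ for all large $m$, with some $c>0$. Choose $m$ with $2^{m-1}\le n^{1/\alpha}<2^m$ and put $g(u):=c'\langle u,x_{(m)}\rangle/\|x_{(m)}\|$. For a small $c'>0$ not depending on $n$, both conditions in (\ref{eq:twopoint}) hold. As $g(x)=c'\|x_{(m)}\|$, the risk is at least of order $n^{-(\alpha-1)/\alpha}$.

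\emph{Localization.} Fix $0<q'<q<\alpha-1$ and $0<\tau<(\alpha-1-q)/2$. Consider boxes $B=\{u:u_j\in T_j\mbox{ for all }j\}$, where finitely many $T_j$ are compact intervals with rational endpoints, the others equal $[-j^\tau\lambda_j^{1/2},j^\tau\lambda_j^{1/2}]$, and the lengths satisfy $\sum_j2^{qm(j)}|T_j|^2<\delta^2$. By the moment assumption, almost surely $|\eta_j|\le j^\tau$ for all large $j$. Since $\sum_jj^{q+2\tau}\lambda_j<\infty$, these countably many boxes cover almost all sites. Fix one with $P(B)>0$, and put $P_B:=P(\cdot\mid B)$. The coordinates are independent under $P_B$, and
\begin{equation}\label{eq:box}
\|u-x\|<\delta,\qquad\|(u-x)_{(m)}\|\le2^{-qm/2}\qquad\mbox{for all }u,x\in B .
\end{equation}
It suffices to treat sites $x\in B$ whose coordinates lie in the supports of the marginals of $P_B$.

\emph{The estimator and its variance.} Let $\psi_{j,0}=1,\psi_{j,1},\ldots$ be the orthonormal polynomials of the $j$th marginal. If this marginal has only $d$ support points, put $\psi_{j,k}:=0$ for $k\ge d$. Let $\psi_\bk(u):=\prod_j\psi_{j,k_j}(u_j)$. For $M\in\mathbb N$ put $K:=\lceil\tau M\rceil$ and
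\[
{\cal K}_M:=\Big\{\bk:|\bk|\le K,\ \sum_{j:k_j>0}m(j)\le M\Big\},\qquad W_M(u):=\sum_{\bk\in{\cal K}_M}\psi_\bk(x)\psi_\bk(u).
\]
At most $2^K$ indices with $|\bk|\le K$ have a given support. Therefore
\[
|{\cal K}_M|\le2^K\,2^{(1+\tau)M}\prod_j\big(1+2^{-(1+\tau)m(j)}\big)={\cal O}\big(2^{(1+2\tau)M}\big).
\]
The quantity $\int W_M^2\,dP_B=\sum_{\bk\in{\cal K}_M}\psi_\bk(x)^2$ has mean at most $|{\cal K}_M|$ when $x\sim P_B$. By the Borel--Cantelli lemma it is ${\cal O}(2^{(1+3\tau)M})$ for almost every $x\in B$. Fix such an $x$ and consider
\[
\tilde g:=\frac1{nP(B)}\sum_{i=1}^n1_B(X_i)W_M(X_i)Y_i .
\]
Its variance is ${\cal O}(2^{(1+3\tau)M}/n)$, uniformly over ${\cal G}(x)$. Its bias is $-\Lambda(g)$, where $\Lambda(f):=f(x)-\int W_Mf\,dP_B$.

\emph{The bias.} For $\bfm=(m_1,\ldots,m_k)\in\mathbb N^k$ put $|\bfm|:=m_1+\cdots+m_k$ and
\[
p_\bfm(u):=g^{(k)}\big(x;(u-x)_{(m_1)},\ldots,(u-x)_{(m_k)}\big).
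\]
By (\ref{eq:box}), $\sup_B|p_\bfm|\le C_F2^{-q|\bfm|/2}$. On $B$, the function $g$ differs by at most $C_F/(K+1)!$ from the uniformly convergent series $\sum_{k\le K}\frac1{k!}\sum_{\bfm\in\mathbb N^k}p_\bfm$. We claim that, for $k\le K$,
\begin{equation}\label{eq:noloss}
|\Lambda(p_\bfm)|\le1_{\{|\bfm|>M\}}\cdot11^k\sup_B|p_\bfm| .
\end{equation}
We prove this with the noise operator of a product space, cf.\ \cite{OD14}, Chapter 8. Let $d_m$ be the number of entries of $\bfm$ equal to $m$, and let $e_m(\bk)$ be the number of $j\in{\cal J}_m$ with $k_j>0$. On the product of the marginal supports there is a finite orthogonal expansion $p_\bfm=\sum_\bk c_\bk\psi_\bk$, in which only indices with $|\bk|\le k$ and $e_m(\bk)\le d_m$ for all $m$ occur. Define
\[
F(t):=\sum_\bk c_\bk\psi_\bk(x)\prod_mt_m^{e_m(\bk)},
\]
a polynomial of degree at most $d_m$ in $t_m$. Then $\Lambda(p_\bfm)$ is the sum of the coefficients of those monomials $\prod_mt_m^{e_m}$ of $F$ for which $\sum_mme_m>M$. There are no such monomials if $|\bfm|\le M$.

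If all $t_m\in[0,1]$, then $F(t)$ is the expectation of $p_\bfm$ at a random point of $B$. This point is obtained, independently for each $j$, by keeping $x_j$ with probability $t_{m(j)}$ and otherwise drawing it from the $j$th marginal of $P_B$. So $|F|\le\sup_B|p_\bfm|$ on the unit cube. For $d\ge1$, the absolute values of all coefficients of the Lagrange polynomials at the nodes $0,1/d,\ldots,1$ add up to at most
\[
\sum_{i=0}^d\frac{(2d)^d}{i!\,(d-i)!}=\frac{(4d)^d}{d!}\le11^d .
\]
Interpolating in each variable with $d_m\ge1$, we see that the absolute values of the coefficients of $F$ add up to at most $11^k\sup_B|p_\bfm|$. This proves (\ref{eq:noloss}).

Since $2^{-q|\bfm|/2}\le2^{-q'M/2}\,2^{-(q-q')|\bfm|/2}$ for $|\bfm|>M$, summation of (\ref{eq:noloss}) gives
\[
|\Lambda(g)|\le C_F\,2^{-q'M/2}\exp\Big(11\sum_{m\ge1}2^{-(q-q')m/2}\Big)+\frac{C_F\big(1+\|W_M\|_{L_2(P_B)}\big)}{(K+1)!}={\cal O}\big(2^{-q'M/2}\big),
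\]
because $K\ge\tau M$. Choosing $2^M\asymp n^{1/(1+3\tau+q')}$ yields $R_n(P,x)={\cal O}(n^{-q'/(1+3\tau+q')})$. Finally let $q'\uparrow\alpha-1$ and $\tau\downarrow0$ along sequences.
\end{proof}

\end{document}
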